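# Two-Sided Dynamic Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic partial dimension reduction replaces a predictor $X\in\mathbb R^p$ by $d$ linear combinations whose coefficients vary with a second predictor $W\in\mathbb R^q$. The reduced regression still has $d+q$ arguments. We ask what happens when $W$ can likewise be replaced by $e$ linear combinations whose coefficients vary with $X$. Two such reductions do not combine into a fixed one, and the central subspace may be all of $\mathbb R^{p+q}$. We show that their dimensions add nevertheless. For regression functions of Hölder smoothness $s$, the minimax squared error in the interior of the domain has exact order $n^{-2s/(2s+d+e)}$, with no assumption on how either subspace moves. The result extends to any number of predictor groups. Up to logarithms, we also find the minimax rate on a whole product of balls. There the exponent is worse than for fixed subspaces exactly when $2s/(2s+d+e)>1/2+1/(p-d)+1/(q-e)$.

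## 1 Introduction

Sufficient dimension reduction (Li, 1991; Cook, 1998) looks for a few linear combinations of the predictors that retain all their information about a response $Y$. Its benefit can be read from the minimax rate. A regression function of smoothness $s$ in $D$ variables can be estimated with squared error $n^{-2s/(2s+D)}$ (Stone, 1982), so each variable removed improves the exponent.

Partial dimension reduction (Chiaromonte et al., 2002; Feng et al., 2013) treats two groups of predictors, $X\in\mathbb R^p$ and $W\in\mathbb R^q$, and reduces only the first. Li, Tan, Wen and Yu (2019) let the reduction move with $W$:
$$Y\perp\!\!\!\perp X\mid(\mathbf B(W)^\top X,\,W),\qquad \mathbf B(w)\in\mathbb R^{p\times d}.\tag{1.1}$$
They estimate the span of $\mathbf B(w)$ by kernel smoothing over $W$, and their examples have $q\le2$. The difficulty with larger $q$ lies in the model itself. Since (1.1) allows every function of $(X_1,\dots,X_d,W)$, its minimax rate is no better than $n^{-2s/(2s+d+q)}$.

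A natural response is to make the same assumption about $W$:
$$Y\perp\!\!\!\perp W\mid(\mathbf A(X)^\top W,\,X),\qquad \mathbf A(x)\in\mathbb R^{q\times e}.\tag{1.2}$$
For constant $\mathbf A$ and $\mathbf B$, the two reductions can be applied in turn, leaving a function of $d+e$ variables. This is groupwise dimension reduction (Li, Li and Zhu, 2010). In the dynamic case, reducing $X$ requires all of $W$, and reducing $W$ requires all of $X$. It is therefore unclear whether (1.1) and (1.2) together are worth more than either alone. In this article we ask whether **two dynamic reductions still give a problem of dimension $d+e$**.

We know of no earlier treatment of this question. Existing results on moving directions specify how the directions move. Examples are adaptive varying-coefficient models (Fan, Yao and Cai, 2003) and the manifold-index model of Wu and Maggioni (2026). The general theory of composite functions (Baraud and Birgé, 2014; Schmidt-Hieber, 2020) covers fixed indices and some special cases of (1.1)–(1.2). It needs a representation by low-dimensional smooth maps, which these conditions do not supply. The closest work in approximation theory is Mayer, Ullrich and Vybíral (2015), on entropy and sampling numbers of ridge functions with one fixed direction.

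We obtain three results. First, in the interior of the domain, the two-sided model has $L_2$ metric entropy of the same order as a Hölder ball in $d+e$ variables. Second, its minimax rate there is $n^{-2s/(2s+d+e)}$, with no logarithmic loss and no knowledge of $d$ or $e$. This also yields an estimator of the dynamic partial subspace whose exponent is free of $q$. Third, we determine the exponent on the whole domain, where dynamic and fixed reductions can differ.

Section 2 describes the model and its entropy. Section 3 treats estimation, Section 4 treats the boundary, and Section 5 discusses limitations. Regularity conditions and proofs are collected in the Appendix.

## 2 The Principle of Two-Sided Dynamic Dimension Reduction

### 2.1 The model

Let $\Omega_p$ be the closed unit ball of $\mathbb R^p$, and let $P_S$ be the orthogonal projection onto a subspace $S$. We say that $S$ *carries* a function $g$ on $\Omega_p$ if $g(x)=g(P_Sx)$ for all $x$. For $f(x,w)=\mathrm E(Y\mid X=x,W=w)$ on $\Omega_p\times\Omega_q$, we assume the conditional mean versions of (1.1) and (1.2).

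**(A1)** For every $w$, some $d$-dimensional subspace $S(w)$ carries $f(\cdot,w)$.

**(A2)** For every $x$, some $e$-dimensional subspace carries $f(x,\cdot)$.

The subspaces need not be unique or continuous. The smallest possible dimensions may vary from point to point, with $d$ and $e$ as upper bounds. Under (1.1) and (1.2), $Y$ may be replaced by a slice indicator, so our results also apply to conditional slice probabilities.

The following functions satisfy (A1) and (A2) for every link $G$.

- Model I: $G\{\mathbf B(\mathbf A^\top w)^\top x,\ \mathbf A^\top w\}$, with a constant $q\times e$ matrix $\mathbf A$ and an arbitrary $p\times d$ matrix function $\mathbf B(\cdot)$.
- Model II: $G(x^\top\mathbf M_1w,\dots,x^\top\mathbf M_dw)$, with $e=d$ and matrices $\mathbf M_j$ of any rank.
- Model III: $G(\det[x,w])$, where $x$ and $w$ are matrices of sizes $(a+b)\times a$ and $(a+b)\times b$. Here $d=a^2$ and $e=b^2$.

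Sums of these functions are again examples, with the dimensions added. Already for $f=x^\top w$, no fixed proper subspace of $\mathbb R^{p+q}$ carries $f$.

We allow $K$ groups of predictors. Put
$$\Omega=\Omega_{p_1}\times\dots\times\Omega_{p_K},\qquad \mathbf d=(d_1,\dots,d_K),\qquad D=d_1+\dots+d_K,$$
where $1\le d_k\le p_k$. Let $\mathcal H^s(\Omega)$ be the unit Hölder ball defined in (C2). Let $\mathcal F_{\mathbf d}$ consist of those $f\in\mathcal H^s(\Omega)$ such that, for each $k$ and each value of the other groups, $f$ is carried in group $k$ by a subspace of dimension $d_k$. For $K=2$ these are (A1) and (A2), and $D=d+e$.

### 2.2 The size of the model

Write $N(\epsilon,\mathcal F,\cdot)$ for the covering number of $\mathcal F$.

**Theorem 1.** *Let $s>0$ and $0<\rho<1$. For all sufficiently small $\epsilon$,*
$$\log N\{\epsilon,\mathcal F_{\mathbf d},L_\infty(\rho\Omega)\}\le C\epsilon^{-D/s}\{\log(1/\epsilon)\}^{2K+1},\tag{2.1}$$
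$$c\,\epsilon^{-D/s}\le\log N\{\epsilon,\mathcal F_{\mathbf d},L_2(\rho\Omega)\}\le C\epsilon^{-D/s}.\tag{2.2}$$

To see the idea, regard $f$ as a matrix with rows $f(\cdot,w)$ and columns $f(x,\cdot)$. Each column can be described to accuracy $\epsilon$ with about $\epsilon^{-e/s}$ bits. We show that about $\epsilon^{-d/s}$ columns determine all the rows, although each row has its own unknown subspace. The product of these counts is $\epsilon^{-(d+e)/s}$.

This way of counting is familiar from product codes (Elias, 1954). The determining columns depend on $f$, as do the teaching sets of Goldman and Kearns (1995). The main work is to prove that so few columns determine the rows stably, uniformly over the subspaces.

## 3 Estimation of the Regression Function and the Dynamic Subspace

Let $Z$ be the vector of all predictors, with law $P_Z$. For $0<\rho\le1$, define
$$R_n(\rho)=\inf_{\hat f}\ \sup\ \mathrm E\int_{\rho\Omega}(\hat f-f)^2\,dP_Z.$$
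The supremum is over all laws that satisfy (C1)–(C3) and have $f\in\mathcal F_{\mathbf d}$.

Fix $\rho<1$. For each $\mathbf d$, let $\mathcal G_{\mathbf d}\subset\mathcal F_{\mathbf d}$ be a smallest $n^{-s/(2s+D)}$-net in $L_2(\rho\Omega)$. Let $\hat f$ minimize
$$\sum_{i:\,Z_i\in\rho\Omega}\{Y_i-g(Z_i)\}^2+32\log|\mathcal G_{\mathbf d}|\tag{3.1}$$
over all $\mathbf d$ and all $g\in\mathcal G_{\mathbf d}$.

**Theorem 2.** *For every $s>0$ and $0<\rho<1$,*
$$R_n(\rho)\asymp n^{-2s/(2s+D)}.$$
*The estimator (3.1) attains this order for all $\mathbf d$ simultaneously.*

This is also the rate when all the subspaces are fixed and known. The groups may be dependent, and no linearity or constant variance condition is used. If $Z$ takes values in $\rho\Omega$, so that the model extends slightly beyond the support, the theorem bounds the full prediction error. Unbounded predictors cost at most logarithms.

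**Corollary 1.** *Assume (C1). Suppose that the Hölder bounds and the $K$ reductions hold on the whole Euclidean space, and that $\mathrm E\exp(a|Z|)\le M$ for given $a,M>0$. Then some estimator satisfies*
$$\mathrm E\int(\hat f-f)^2\,dP_Z\le Cn^{-2s/(2s+D)}(\log n)^C.$$

This includes bounded $W$ with $X\mid W$ normal with bounded mean and covariance.

We now return to $K=2$ and the subspace $S(w)$. Fix $C^1$ functions $\psi_1,\dots,\psi_H$, with $H\ge d$, supported in the interior of $\rho\Omega_p$. Let $\Gamma_f(w)$ be the $p\times H$ matrix with columns $\int f(x,w)\nabla\psi_l(x)\,dx$, and let $\sigma_d(w)$ be its $d$th singular value. Let $\hat S(w)$ be spanned by $d$ leading left singular vectors of $\Gamma_{\hat f}(w)$.

**Corollary 2.** *In the setting of Theorem 2, suppose that the density of $Z$ is bounded away from zero on $\rho\Omega$. Then*
$$\mathrm E\int_{\rho\Omega_q}\sigma_d(w)^2\,\|P_{\hat S(w)}-P_{S(w)}\|^2\,dw\le Cn^{-2s/(2s+d+e)}.$$

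When $\sigma_d$ is bounded away from zero, this improves on the rate $n^{-2s/(2s+q)}$ of smoothing over $W$ whenever $q>d+e$.

## 4 The Effect of the Boundary

For fixed subspaces, the rate $n^{-2s/(2s+D)}$ holds up to the boundary, because the subspaces add only $O\{\log(1/\epsilon)\}$ to the entropy. For dynamic subspaces it can fail.

**Theorem 3.** *Let $K=2$, $d<p$ and $e<q$. Put*
$$r=\min(p-d,\,q-e),\qquad \beta=\frac12+\frac1{p-d}+\frac1{q-e},$$
$$\zeta=\min\left\{\frac{2s}{2s+D},\ \frac{2s+\beta r}{2s+D+r}\right\}.$$
*Then, for every $s>0$,*
$$c\,n^{-\zeta}\le R_n(1)\le C\,n^{-\zeta}(\log n)^4.$$

The second term in $\zeta$ is a weighted average of $2s/(2s+D)$ and $\beta$. Moving subspaces therefore change the exponent exactly when $2s/(2s+D)>\beta$. In all cases $\zeta\ge\min\{2s/(2s+D),1/2\}$, however large $p$ and $q$ are.

The loss occurs because many functions with different carriers can have disjoint supports near the boundary of a ball. Pairing such supports in $\Omega_p$ with supports in $\Omega_q$ places many unrelated regressions inside one function that satisfies (A1) and (A2).

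Table 1 evaluates the exponents for $s=2$, $d=e=1$ and $p=q$.

**Table 1.** Exponents of $1/n$ in the minimax squared error.

| $p=q$ | (A1) alone, at most | (A1) and (A2), interior | (A1) and (A2), whole domain |
|---|---|---|---|
| 5 | 0.400 | 0.667 | 0.667 |
| 10 | 0.267 | 0.667 | 0.667 |
| 21 | 0.154 | 0.667 | 0.615 |
| 101 | 0.038 | 0.667 | 0.528 |

## 5 Discussions

When every group of predictors can be reduced given the others, letting the subspaces move does not change the interior minimax rate. For two groups, any loss in the exponent comes from the boundary and is given by Theorem 3.

These results describe statistical limits. The estimator (3.1) searches over large nets, and we give no efficient algorithm. The smoothness $s$ is taken as known, and the constants depend on the ambient dimensions. We do not claim that Corollary 2 is optimal for the subspace alone, or that the logarithms in (2.1) and Theorem 3 are needed.

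## 6 Appendix

### 6.1 Regularity conditions

**(C1)** (The sample) The pairs $(Z_i,Y_i)$, $i\le n$, are independent copies of $(Z,Y)$, with $|Y|\le1$ and $\mathrm E(Y\mid Z)=f(Z)$.

**(C2)** (Smoothness) The function $f$ belongs to $\mathcal H^s(\Omega)$. With $k=\lceil s\rceil-1$ and operator norms, this means that $\|\nabla^jf\|\le1$ for $0\le j\le k$ and $\|\nabla^kf(z)-\nabla^kf(z')\|\le|z-z'|^{s-k}$.

**(C3)** (The design) The density of $Z$ with respect to the uniform law on $\Omega$ is at most a fixed $M\ge1$.

Positive constants $c,C$ may change from line to line. They depend only on $s$, the dimensions, $\rho$ and the constants in the hypotheses. In particular, they do not depend on the scales $h,t,u$ below. Throughout, $n$ is sufficiently large.

### 6.2 The proofs of the main results

Let $\mathcal R(p,d)$ be the set of $g\in\mathcal H^s(\Omega_p)$ that have a $d$-dimensional carrier. Put
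$$\tau(x)=1-|x|^2,\qquad\tau_S(x)=\tau(P_Sx)\ge\tau(x).$$
The section of $\Omega_p$ through $x$ parallel to $S^\perp$ is a ball of radius $\tau_S(x)^{1/2}$.

We measure the distance between subspaces by $\|P_S-P_T\|$. For $\gamma\le1/2$, the $d$-dimensional subspaces have a $\gamma$-net of size at most $\gamma^{-C}$. If $S$ carries $g\in\mathcal R(p,d)$ and $T$ is within $\gamma$ of $S$, then
$$|g(x)-g(P_Tx)|\le\gamma^{s\wedge1},\qquad|\tau_S(x)-\tau_T(x)|\le\gamma.\tag{6.1}$$

Nets of a set are taken inside that set, which at most doubles their radius. We always have $0<h\le1/2$ and write $\ell=\log(1/h)$.

**Lemma 1.** *There is $\kappa\in(0,1/100]$ with the following property. Let $\Delta$ be a difference of two functions in $\mathcal H^s(\Omega_m)$, and let $x\in\Omega_m$. Define the ball*
$$Q(x)=(1-h/20)x+(h/20)\Omega_m.$$

*(a) On at least half of $Q(x)$, we have $|\Delta|\ge c|\Delta(x)|-Ch^s$.*

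*(b) If each point of $Q(x)$ is within $2\kappa h$ of a set $V\subset\Omega_m$, then $|\Delta(x)|\le C\sup_V|\Delta|+Ch^s$.*

**Proof of Lemma 1.** We have $x\in Q(x)\subset\Omega_m$. The Taylor polynomial $\pi$ of $\Delta$ at $x$, of degree $\lceil s\rceil-1$, is within $Ch^s$ of $\Delta$ at points of $\Omega_m$ within $h$ of $x$. Let $\|\pi\|$ be its maximum modulus on $Q(x)$.

Rescale $Q(x)$ to the unit ball. Polynomials of this degree and of norm one form a compact set, and each has a zero set of measure zero. Hence $|\pi|\ge c\|\pi\|$ on half of $Q(x)$, which gives (a).

By equivalence of norms, $|\nabla\pi|\le C\|\pi\|/h$ on the concentric ball of twice the radius. Under the hypothesis of (b), it follows that
$$\|\pi\|\le\sup_V|\Delta|+Ch^s+C\kappa\|\pi\|.$$
Choose $\kappa$ so that $C\kappa\le1/2$. ∎

In the next two lemmas, $r=p-d\ge0$ and $h\le t\le1$. Put
$$\omega(t)=\max(1,t^{1-r/2}),\qquad\mu=\frac{h^d}{\ell\,\omega(t)}.$$
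Let $\nu$ be the probability law on $\Omega_p$ with density proportional to $1/(\tau+h)$. Its density is at least $c/\{\ell(\tau+h)\}$.

A difference of two members of $\mathcal R(p,d)$ can depend on $2d$ linear combinations. The next lemma shows that its large values nevertheless spread as they would in dimension $d$. It uses the classical four-point identity for sums of two ridge functions (see Braess and Pinkus, 1993).

**Lemma 2.** *Let $g,g'\in\mathcal R(p,d)$ have $d$-dimensional carriers $S,S'$, and put $\Delta=g-g'$. If $\tau_S(x)\ge t/2$ and $\tau_{S'}(x)\ge t/2$, then*
$$\nu\{z:\ \tau(z)\ge t/16,\ |\Delta(z)|\ge c|\Delta(x)|-Ch^s\}\ge c\mu.$$

**Proof of Lemma 2.** Put $a=\tau_S(x)$ and $a'=\tau_{S'}(x)$. Draw $\xi,v,v'$ independently and uniformly from $Q(x)$, the centered ball of radius $\sqrt a/2$ in $S^\perp$, and the centered ball of radius $\sqrt{a'}/2$ in $S'^\perp$, respectively. Define
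$$y=P_S\xi+v,\qquad y'=P_{S'}\xi+v',$$
$$z_1=\frac{\xi+y}2,\qquad z_2=\frac{\xi+y'}2,\qquad z_3=\frac{y+y'}2.$$

Since $|\xi-x|\le h/10$ and $h\le2a$, we have $\tau_S(\xi)\in[a/2,2a]$. Thus $\tau(y)\in[a/4,2a]$ and $|y-\xi|\le2\sqrt a$. The same bounds hold for $y'$ with $a'$.

Put $(b_1,b_2,b_3)=(a,a',a\vee a')$. Then
$$t/16\le\tau(z_j)\le6b_j,\qquad j=1,2,3.\tag{6.2}$$
The lower bounds follow from concavity of $\tau$. For the upper bounds, use $\tau(z_1)\le\tau_S(\xi)$, $\tau(z_2)\le\tau_{S'}(\xi)$ and
$$\tau(z_3)=\{\tau(y)+\tau(y')\}/2+|y-y'|^2/4.$$

We claim that $z_j$ has Lebesgue density at most $Ch^{-d}b_j^{-r/2}$. The projection $P_Sz_1=P_S\xi$ has density at most $Ch^{-d}$ on $S$. Given $\xi$, the component of $z_1$ in $S^\perp$ is a translate of $v/2$, with density at most $Ca^{-r/2}$. This proves the claim for $z_1$, and $z_2$ is symmetric.

For $z_3$, assume by symmetry that $a\ge a'$. We have
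$$2P_Sz_3=P_S(\mathrm{Id}+P_{S'})\xi+P_Sv'.$$
The map $P_S(\mathrm{Id}+P_{S'}):\mathbb R^p\to S$ has all its $d$ singular values at least one, because its adjoint does not decrease lengths. Hence $P_Sz_3$ has density at most $Ch^{-d}$. It is a function of $(\xi,v')$, and given this pair the component of $z_3$ in $S^\perp$ is again a translate of $v/2$. The claim follows, whatever the angles between $S$ and $S'$.

Together with (6.2), the claim gives, for every Borel set $V$,
$$\Pr(z_j\in V)\le C\ell h^{-d}b_j^{1-r/2}\nu(V)\le C\nu(V)/\mu.\tag{6.3}$$

Finally, $P_S\xi=P_Sz_1$ and $P_Sz_2=P_Sz_3$, while $P_{S'}\xi=P_{S'}z_2$ and $P_{S'}z_1=P_{S'}z_3$. Therefore
$$\Delta(\xi)=\Delta(z_1)+\Delta(z_2)-\Delta(z_3).$$
By Lemma 1(a), there is a $j$ for which $|\Delta(z_j)|\ge c|\Delta(x)|-Ch^s$ with probability at least $1/6$. Apply (6.2) and (6.3). ∎

For a nonempty subset $A$ of a fixed product of unit balls, let $\mathcal R_A$ be the set of functions $f$ on $\Omega_p\times A$ such that
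$$f(\cdot,w)\in\mathcal R(p,d),\qquad|f(x,w)-f(x,w')|\le|w-w'|^{s\wedge1}.$$
Fix an $h^{s\vee1}$-net of $\Omega_p$ with at most $h^{-C}$ points, and call it the grid.

**Lemma 3.** *There is a constant $C_0$ such that each $f\in\mathcal R_A$ admits a set $I$ of at most $Ch^{-d}\omega(t)\ell^2$ grid points with the following property. If $f'\in\mathcal R_A$ and $|f-f'|\le h^s$ on $I\times A$, then for every $w\in A$ the set*
$$\{x:|f(x,w)-f'(x,w)|>C_0h^s\}$$
*lies in $\{\tau<t\}$ and has volume at most $Ct^{1+r/2}$. It is empty if $t=h$.*

**Proof of Lemma 3.** Put $\epsilon=h^s$. Let $A_0$ be an $h^{s\vee1}$-net of $A$ with at most $h^{-C}$ points. Moving either argument by $h^{s\vee1}$ changes $f-f'$ by at most $2\epsilon$. It therefore suffices to construct $I\subset\Omega_p$, not necessarily on the grid, and to prove the conclusion for $w\in A_0$ under the hypothesis $|f-f'|\le3\epsilon$ on $I\times A_0$.

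Let $\mathcal T$ be a $\gamma$-net of the $d$-dimensional subspaces, with $\gamma=h^{s\vee1}/100$. We use the following fact twice: any $h^{-C}$ sets of $\nu$-measure at least $c\mu$ are all met by some set of $C\ell/\mu$ points. This follows from independent sampling from $\nu$ and a union bound.

*Step 1: functions with nearly the same carrier.* For each $T\in\mathcal T$, take a $\kappa h$-net of $\{z\in T:\tau(z)\ge t/20\}$ with at most $Ch^{-d}$ points. For each net point $z$, consider the tube
$$\{x\in\Omega_p:|P_Tx-z|\le\kappa h\}.$$
On this tube, $\tau_T$ lies between $\tau(z)/2$ and $2\tau(z)$. Its volume is at least $ch^d\tau(z)^{r/2}$, so its $\nu$-measure is at least $ch^d\tau(z)^{r/2-1}/\ell\ge c\mu$. Choose $I_1$ meeting all the tubes.

Suppose that $g',g''\in\mathcal R(p,d)$ have carriers within $\gamma$ of $T$ and differ by at most $6\epsilon$ on $I_1$. By (6.1), they differ by at most $8\epsilon$ on $P_TI_1$. If $z\in T$ and $\tau(z)\ge t/16$, then concavity shows that the ball $Q(z)$, formed within $T$, lies in $\{\tau\ge t/20\}$. Each of its points is thus within $2\kappa h$ of $P_TI_1$. Lemma 1(b) on $T\cap\Omega_p$, followed by (6.1), gives
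$$|g'-g''|\le C_1\epsilon\quad\text{on }\{\tau_T\ge t/16\}.\tag{6.4}$$

*Step 2: excluding wrong carriers.* For $w\in A_0$, write $g_w=f(\cdot,w)$ and choose a carrier $S_w$. For $T\in\mathcal T$, consider the members of $\mathcal R(p,d)$ that have a carrier within $\gamma$ of $T$ and are within $3\epsilon$ of $g_w$ on $I_1$. If there are any, choose one, $g_{w,T}$, with such a carrier $S_{w,T}$.

Call $(w,T)$ *bad* if $|g_w-g_{w,T}|>C_2\epsilon$ at some point where both $\tau_{S_w}$ and $\tau_{S_{w,T}}$ are at least $t/2$. For large enough $C_2$, Lemma 2 shows that for each bad pair the set
$$V_{w,T}=\{\tau\ge t/16,\ |g_w-g_{w,T}|>(C_1+3)\epsilon\}$$
has $\nu$-measure at least $c\mu$. There are at most $h^{-C}$ pairs. Choose $I_2$ meeting $V_{w,T}$ for every bad pair, and put $I=I_1\cup I_2$.

*Step 3: conclusion.* Let $g'=f'(\cdot,w)$ have carrier $S'$, and take $T\in\mathcal T$ within $\gamma$ of $S'$. Then $g_{w,T}$ exists, and (6.4) holds with $g''=g_{w,T}$. The pair $(w,T)$ is not bad, since a point of $I_2\cap V_{w,T}$ would give $|g_w-g'|>3\epsilon$.

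Where $\tau_{S'}\ge t$, both $\tau_T$ and $\tau_{S_{w,T}}$ are at least $t-2\gamma\ge t/2$. Hence $|g_w-g'|\le(C_1+C_2)\epsilon$ outside
$$\{\tau_{S_w}<t\}\cup\{\tau_{S'}<t\}.$$
Each of these two sets lies in $\{\tau<t\}$. Each projects onto a shell of $d$-dimensional volume at most $Ct$, with sections of volume at most $Ct^{r/2}$. This gives the volume bound.

If $t=h$, every point of $\Omega_p$ is within $h$ of $\{\tau\ge h\}$. Lemma 1(b), with $h/\kappa$ in place of $h$, extends the bound to all of $\Omega_p$ with a larger constant. When $h/\kappa>1/2$, this last assertion follows directly from $|f-f'|\le2$. ∎

**Proof of Theorem 1.** We attach a label to each function and count the possible labels. The *cost* of a label is the logarithm of this count. Let $h$ be small and put $\epsilon=h^s$. Write $(p,d)=(p_1,d_1)$ and $\Omega=\Omega_p\times\Omega'$, and let $w$ collect groups $2,\dots,K$.

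*The bound (2.1).* Use induction on $K$. For $K=0$ the class is the interval $[-1,1]$, with entropy at most $C\ell$.

For $K\ge1$, apply Lemma 3 with $t=1-\rho^2$ and $A=\rho\Omega'$. Each column $f(x,\cdot)$ belongs to the class with $K-1$ groups. Label $f$ by $I$ and, for each $x\in I$, by an approximation of $f(x,\cdot)$ from an $\epsilon/2$-net in $L_\infty(A)$. The cost is at most
$$Ch^{-d}\ell^2\{\ell+h^{-(D-d)}\ell^{2K-1}\}\le Ch^{-D}\ell^{2K+1}.$$
By Lemma 3, functions with the same label differ by at most $C_0\epsilon$ on $\rho\Omega$. This proves (2.1).

*The upper bound in (2.2).* Use induction on the number of groups with $d_k<p_k$, for all $\rho<1$ at once. If there are none, then $\Omega\subset\mathbb R^D$. In this case $\mathcal H^s(\Omega)$ has sup-norm entropy at most $C\epsilon^{-D/s}$ (Kolmogorov and Tikhomirov, 1959; van der Vaart and Wellner, 1996, Theorem 2.7.1).

Otherwise, reorder the groups so that $d<p$. Put $\rho'=(1+\rho)/2$. Fix a finite $(1-\rho/\rho')$-net $\{\Lambda_j\}$ of the $d$-dimensional subspaces, and let $\mathcal T$ be as in Lemma 3. For $T\in\mathcal T$, choose a nearest $\Lambda_{j(T)}$. On this subspace, $|P_Tz|\ge(\rho/\rho')|z|$.

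Let $\Pi_Tx$ be the unique point of $\Lambda_{j(T)}$ with $P_T\Pi_Tx=P_Tx$. The linear map $\Pi_T$ has norm at most $\rho'/\rho$. It sends the uniform law on $\rho\Omega_p$ to a law on $\Lambda_{j(T)}\cap\rho'\Omega_p$ with density at most $C$.

The label has three parts. For the first, restrict $f$ to each $(\Lambda_j\cap\Omega_p)\times\Omega'$. These restrictions belong to the class with $p_1$ replaced by $d_1$. By induction, we can record Hölder functions $\tilde f_j$ that approximate them to within $\epsilon$ in $L_2$, on the domains scaled by $\rho'$, at total cost $C\epsilon^{-D/s}$.

For the second part, put $b=(2K+1)s/D$ and $\eta=\epsilon\ell^b$. Record $\bar f\in\mathcal F_{\mathbf d}$ with $|\bar f-f|\le\eta$ on $\rho\Omega$. By (2.1), this also costs at most $C\epsilon^{-D/s}$.

These two parts define one candidate for each $T$. Let $F_T(x,w)$ be $\tilde f_{j(T)}(\Pi_Tx,w)$ truncated to the interval $[\bar f(x,w)-\eta,\bar f(x,w)+\eta]$. On $\rho\Omega$, truncation does not increase the error, and $|F_T-f|\le2\eta$. Let $L_T(w)$ be the average of $(F_T-f)^2(x,w)$ over $x\in\rho\Omega_p$.

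If $T$ is within $\gamma$ of a carrier of $f(\cdot,w)$, then (6.1) gives $|f(x,w)-f(\Pi_Tx,w)|\le2\epsilon$. Consequently,
$$\min_TL_T(w)\le C\epsilon^2+C\sum_j\int_{\Lambda_j\cap\rho'\Omega_p}(\tilde f_j-f)^2(z,w)\,dz,$$
and so
$$\int_{\rho\Omega'}\min_TL_T(w)\,dw\le C\epsilon^2.\tag{6.5}$$

The third part lets us select a good candidate for each $w$. Draw $m=\lceil\ell^{4b+1}\rceil$ independent uniform points $x_i$ in $\rho\Omega_p$, and let $\hat L_T(w)$ be the corresponding empirical average. Hoeffding's inequality and $\log|\mathcal T|\le C\ell$ give, for each $w$,
$$\mathrm E\max_T|\hat L_T(w)-L_T(w)|\le C\eta^2(\ell/m)^{1/2}\le C\epsilon^2.$$
Some choice of the points therefore satisfies
$$\int_{\rho\Omega'}\max_T|\hat L_T(w)-L_T(w)|\,dw\le C\epsilon^2.\tag{6.6}$$
The functions $(F_T-f)^2$ are uniformly $(s\wedge1)$-Hölder in $x$. Hence (6.6) remains true after rounding the $x_i$ to a fixed net of $\rho\Omega_p$ of mesh $\epsilon^{2/(s\wedge1)}$.

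Record the rounded points, together with functions $g_i$ such that $|g_i-f(x_i,\cdot)|\le\epsilon$ on $\rho\Omega'$. By (2.1) for $K-1$ groups, the cost is at most $Cm\,h^{-(D-d)}\ell^{2K-1}=o(h^{-D})$.

Let $\hat T(w)$ be the first minimizer of $\sum_i\{F_T(x_i,w)-g_i(w)\}^2$ in a fixed ordering of $\mathcal T$. The triangle inequality gives $\hat L_{\hat T}^{1/2}\le\min_T\hat L_T^{1/2}+2\epsilon$. Thus
$$L_{\hat T}\le2\min_TL_T+3\max_T|\hat L_T-L_T|+8\epsilon^2.$$
By (6.5) and (6.6), the function $F_{\hat T(w)}(x,w)$ is within $C\epsilon$ of $f$ in $L_2(\rho\Omega)$. It depends only on the label, which proves the upper bound.

*The lower bound in (2.2).* Use the first $d_k$ coordinates of each group. In a small fixed cube about the origin of $\mathbb R^D$, place $m\asymp h^{-D}$ disjoint smooth bumps of width $h$ and height $ch^s$. Each has squared $L_2(\rho\Omega)$ norm of order $h^{2s+D}$, and every signed sum belongs to $\mathcal F_{\mathbf d}$. The Varshamov–Gilbert bound supplies $\exp(cm)$ sign vectors that differ pairwise in at least $m/8$ places. The corresponding sums are $ch^s$-separated. ∎

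The next lemma contains two standard tools. Part (a) is a form of the complexity regularization bound of Barron (1991). Part (b) is Assouad's method (see Tsybakov, 2009).

**Lemma 4.** *Assume (C1), fix a Borel set $V$, and write $\|g\|_V^2=\int_Vg^2\,dP_Z$.*

*(a) Let $\mathcal G_1,\dots,\mathcal G_m$ be finite sets of functions bounded by one. If $\hat f$ minimizes $\sum_{i:Z_i\in V}\{Y_i-g(Z_i)\}^2+32\log|\mathcal G_j|$ over $j$ and $g\in\mathcal G_j$, then*
$$\mathrm E\|\hat f-f\|_V^2\le2\min_{j,\ g\in\mathcal G_j}\left\{\|g-f\|_V^2+\frac{32\log(m|\mathcal G_j|)}n\right\}.$$

*(b) Let $\phi_1,\dots,\phi_m$ have disjoint supports, with $|\phi_j|\le1/2$ and $n\int\phi_j^2\,dP_Z\le C$. For $Y\in\{-1,1\}$, the minimax risk over the functions $\sum_j\pm\phi_j$ is at least $c\sum_j\|\phi_j\|_V^2$.*

**Proof of Lemma 4.** Put $U_g=1_V(Z)[\{Y-g(Z)\}^2-\{Y-f(Z)\}^2]$. Then $|U_g|\le4$, $\mathrm EU_g=\|g-f\|_V^2$ and $\mathrm EU_g^2\le16\,\mathrm EU_g$. Since $\exp(-y)\le1-y+y^2$ for $|y|\le1$, we obtain $\mathrm E\exp(-U_g/32)\le\exp(-\mathrm EU_g/64)$. Therefore
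$$\mathrm E\sum_j\sum_{g\in\mathcal G_j}\frac1{m|\mathcal G_j|}\exp\left\{\frac n{64}\|g-f\|_V^2-\frac1{32}\sum_iU_{g,i}\right\}\le1.$$
Keep only the selected term and apply Jensen's inequality. The minimizing property of $\hat f$ then gives (a).

For (b), sample laws that differ only in sign $j$ have Kullback–Leibler divergence at most $Cn\int\phi_j^2\,dP_Z\le C$. Under independent uniform signs, any estimator therefore misclassifies each sign with probability at least $c$. Classify sign $j$ by the nearer of $\pm\phi_j$ on the support of $\phi_j$. A mistake contributes at least $\|\phi_j\|_V^2$ to the loss, and summing over $j$ gives (b). ∎

**Proof of Theorem 2.** By (2.2), $\log|\mathcal G_{\mathbf d}|\le Cn^{D/(2s+D)}$. There are finitely many $\mathbf d$, so (C3) and Lemma 4(a) give the upper bound. For the lower bound, take $Z$ uniform. Apply Lemma 4(b) to the bumps in the proof of Theorem 1, with $h=n^{-1/(2s+D)}$. ∎

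**Proof of Corollary 1.** Put $b=(\log n)/a$, so that $\Pr(Z\notin b\Omega)\le M/n$. The function $(2b)^{-s}f(2b\,\cdot)$ belongs to $\mathcal F_{\mathbf d}$. By (2.1) with $\rho=1/2$, the admissible functions have an $n^{-s/(2s+D)}$-net in $L_\infty(b\Omega)$ whose log-cardinality is at most $Cn^{D/(2s+D)}(\log n)^C$. Apply Lemma 4(a) with $V=b\Omega$, and set $\hat f=0$ outside $V$. ∎

**Proof of Corollary 2.** The function $f(\cdot,w)$ is constant along each direction $v\perp S(w)$. Integrating along these lines gives $v^\top\Gamma_f(w)=0$. Thus $\Gamma_f(w)$ has rank at most $d$, and its range is $S(w)$ when $\sigma_d(w)>0$.

Put $\delta(w)=\|\Gamma_{\hat f}(w)-\Gamma_f(w)\|$. By Weyl's inequality, $\|(\mathrm{Id}-P_{\hat S})\Gamma_{\hat f}\|\le\delta$. Hence
$$\sigma_d\|P_{\hat S}-P_S\|=\sigma_d\|(\mathrm{Id}-P_{\hat S})P_S\|\le\|(\mathrm{Id}-P_{\hat S})\Gamma_f\|\le2\delta.$$
The Cauchy–Schwarz inequality gives $\delta(w)^2\le C\int_{\rho\Omega_p}(\hat f-f)^2(x,w)\,dx$. Integrate over $w$ and apply Theorem 2. ∎

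For Theorem 3, we need the cost of describing a column that is already known away from the boundary.

**Lemma 5.** *For $h\le u\le1$, the class $\mathcal R(q,e)$ can be divided into at most $\exp(Cuh^{-e}\ell)$ cells such that functions $g,g'$ in the same cell satisfy*
$$\|g-g'\|_\infty\le h^s/2+\sup_{\tau(w)>u}|g(w)-g'(w)|.$$
*An empty supremum is zero.*

**Proof of Lemma 5.** Record a subspace $T$ within $ch^{s\vee1}$ of a carrier of $g$, at cost $C\ell$. Cover the shell $\{z\in T\cap\Omega_q:\tau(z)\le u\}$ by $Cuh^{-e}$ balls of radius $ch$ centered in the shell. At each center, record the Taylor coefficients of $g|_T$ of order less than $s$, to accuracy $ch^s$. Since $uh^{-e}\ge1$, the total cost is as stated.

For small $c$, two functions with the same record differ by at most $h^s/4$ on the shell. By (6.1), their differences at $w$ and at $P_Tw$ agree to within $h^s/4$. The point $P_Tw$ either lies in the shell or has $\tau(P_Tw)>u$. ∎

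**Proof of Theorem 3.** By symmetry, assume $r=p-d\le r'=q-e$. Put $\theta=r/r'$, so that $\beta r=1+\theta+r/2$.

*Upper bound.* If $r=1$, apply Lemma 3 with $t=h$ and $A=\Omega_q$, and describe the selected columns by Lemma 5 with $u=1$. This gives a $C_0h^s$-net in $L_\infty(\Omega)$ at cost $Ch^{-D}\ell^3$. Lemma 4(a), with $h=n^{-1/(2s+D)}$, proves the bound.

Now let $r\ge2$. Take $C_0$ large enough for Lemma 3 to hold with either group in the role of $x$. Fix $\lambda\in(0,1/2]$ with $C_0\lambda^{\beta r/2}\le1/2$. Choose $J\asymp\log n$ so that $\delta=\lambda^J$ satisfies
$$\epsilon^2:=\delta^{2s+\beta r}\asymp n^{-\zeta}.$$
For $0\le k\le J$, define $t_k$, $u_k$ and $h_k$ by
$$t_k=\lambda^k,\qquad u_k=t_k^\theta,\qquad h_k^{2s}\,t_k^{\beta r}=\epsilon^2,$$
and put $t_{-1}=u_{-1}=1$. Then $h_k\le h_J=\delta\le t_k\le u_k$, and $C_0h_{k-1}^s\le h_k^s/2$ for $k\ge1$.

Given $f$, let $I_k\subset\Omega_p$ be the set from Lemma 3 at scales $(h_k,t_k)$, with $A=\Omega_q$. Let $I_k'\subset\Omega_q$ be the corresponding set with the groups exchanged, at scales $(h_k,u_k)$. The label of $f$ records, for every $k$:

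- the sets $I_k$ and $I_k'$;
- for each $x\in I_k$, the cell of $f(x,\cdot)$ in Lemma 5 at scales $(h_k,u_{k-1})$;
- for each $w\in I_k'$, the cell of $f(\cdot,w)$ in Lemma 5 at scales $(h_k,t_{k-1})$.

Since $u_k^{r'/2}=t_k^{r/2}$, level $k$ costs at most
$$Ch_k^{-D}\,t_k^{1+\theta-r/2}(\log n)^3.$$
This sequence is geometric in $k$, so its maximum occurs at $k=0$ or $k=J$. The total cost is therefore at most
$$C\{\epsilon^{-D/s}+\delta^{-D+(\beta-1)r}\}(\log n)^4\le Cn\epsilon^2(\log n)^4.\tag{6.7}$$
The last inequality uses the two terms in the definition of $\zeta$, one for each summand.

Let $f$ and $f'$ have the same label. We claim that, for every $k$,
$$|f-f'|\le h_k^s\quad\text{on }(I_k\times\Omega_q)\cup(\Omega_p\times I_k').\tag{6.8}$$
For $k=0$ this follows from Lemma 5. Suppose it holds for $k-1$. Lemma 3, applied in both directions, gives $|f-f'|\le C_0h_{k-1}^s\le h_k^s/2$ wherever $\tau(x)\ge t_{k-1}$ or $\tau(w)\ge u_{k-1}$. Lemma 5 then gives (6.8) for $k$.

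Put $V_k=\{|f-f'|>C_0h_k^s\}$. By (6.8) and Lemma 3, the set $V_k$ lies in $\{\tau(w)<u_k\}$, and each section at fixed $w$ has volume at most $Ct_k^{1+r/2}$. Hence $\operatorname{vol}(V_k)\le Ct_k^{\beta r}$. Also $V_J$ is empty, because $t_J=h_J$. Assigning each point to the first $k$ for which it lies outside $V_k$, we obtain
$$\int_\Omega(f-f')^2\le Ch_0^{2s}+C\sum_{k=1}^Jh_k^{2s}\,t_{k-1}^{\beta r}\le C\epsilon^2\log n.$$
Choose one function for each label. The upper bound now follows from (6.7), (C3) and Lemma 4(a).

*Lower bound.* Theorem 2 gives $R_n(1)\ge cn^{-2s/(2s+D)}$. For the other term, we build disjointly supported functions near the boundary. For one index, the difficulty caused by small caps underlies the sampling lower bounds of Mayer, Ullrich and Vybíral (2015).

Let $h\le t\le1/100$. For $a\in\Omega_r$, let $\mathbf B_a$ be the $p\times d$ matrix with orthonormal columns defined as follows. Its first column is $(1,0,\dots,0,a^\top)^\top/(1+|a|^2)^{1/2}$, and its other columns are coordinate vectors $2,\dots,d$. Put
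$$G_t=\{z\in\mathbb R^d:z_1\ge1/2,\ t/2\le\tau(z)\le t\},\qquad U_a=\{x\in\Omega_p:\mathbf B_a^\top x\in G_t\}.$$

If $x\in U_a$, then $|x-\mathbf B_a\mathbf B_a^\top x|\le\sqrt t$. Writing $x''$ for the last $r$ coordinates of $x$, we deduce that $x_1\ge1/4$ and $|x''-ax_1|\le2\sqrt t$. Thus $U_a$ and $U_{a'}$ are disjoint whenever $|a-a'|>16\sqrt t$. We can therefore choose at least $ct^{-r/2}$ disjoint sets $U_a$.

The set $G_t$ contains at least $cth^{-d}$ disjoint balls of radius $h/10$. Place a rescaled copy of a fixed smooth bump of height one on each ball, and compose it with $\mathbf B_a^\top$. On $\Omega_p$, the resulting functions $\varphi_{a,i}$ have disjoint supports. Each is carried by the span of $\mathbf B_a$, and $\int\varphi_{a,i}^2\asymp h^dt^{r/2}$.

Take $h=n^{-1/(2s+D+r)}$. Use this construction on $\Omega_p$ with $t=h$. Use it also on $\Omega_q$, with $(e,r',h^\theta)$ in place of $(d,r,t)$, and call the resulting bumps $\chi_{a,j}$. Each side supplies at least $ch^{-r/2}$ disjoint sets. Keep equally many on each side, number them by $k$, and define
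$$f(x,w)=ch^s\sum_k\sum_{i,j}\pm\,\varphi_{k,i}(x)\,\chi_{k,j}(w),$$
with arbitrary signs.

For fixed $w$, at most one $k$ contributes, so (A1) holds. The same argument gives (A2). The supports are disjoint, so derivatives of order $l\le\lceil s\rceil$ are at most $Cch^{s-l}$ on the convex set $\Omega$. Considering separately points at distance below and above $h$ shows that $f\in\mathcal H^s(\Omega)$ for small $c$.

The number of terms is at least
$$ch^{-r/2}\cdot h^{1-d}\cdot h^{\theta-e}.$$
Under the uniform design, each term has squared norm of order $h^{2s+D+r}=1/n$. Lemma 4(b) gives
$$R_n(1)\ge ch^{2s+1+\theta+r/2}=c\,n^{-(2s+\beta r)/(2s+D+r)}.\qquad∎$$
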